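# Extended states on small-world lattices at any density of shortcuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Laplacian on the infinite-size limit of a small-world lattice, that is, $\mathbb Z^d$ with finite-range nonnegative couplings and random shortcuts of mean connectivity $q$. The shortcuts have equal weights, or i.i.d. weights bounded away from zero and infinity. For every $d\ge1$ and every $q>0$, we prove that absolutely continuous spectrum almost surely fills the whole band of the pure lattice, including the pseudo-gap at small eigenvalues. The proof is non-perturbative. Plane waves lift to exact bounded solutions on the disordered graph, and the resulting sum rule is incompatible with a real resolvent. If the law of the weights has a density, the spectrum in the band is purely absolutely continuous, and the mean inverse participation ratio of large finite lattices tends to zero there. For equal weights, coexisting singular spectrum is not excluded.

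PACS Numbers: 63.50.+x, 71.23.An, 72.15.Rn

## I. Introduction

Adding random long-range links to a regular lattice [1–3] has two opposite effects on waves. Each link is a scatterer, and in one dimension any density of random scatterers tends to localize all eigenstates. Each link also opens a new direction of propagation. Both effects are of first order in the density $q$ of links, so the outcome is unclear even for small $q$.

Monasson [2] studied this question for the Laplacian of a ring with shortcuts, by diagonalization and by effective medium and single defect approximations. He found an extended region in the middle of the spectrum and localized states at large eigenvalues. At small eigenvalues he found a pseudo-gap, whose few states he attributed to rare segments without shortcuts. He also observed that approximate dispersion relations survive strong disorder, and left open how much of his description holds in higher dimensions.

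Most rigorous results on extended states for such geometries concern trees. On the Bethe lattice they were obtained at weak disorder by Klein [4]. Aizenman and Warzel [5] gave a resonance criterion for potentials with a regular density, which reaches into Lifshitz tails and has been exploited at large degree [6] and at weak disorder [7]. Galton–Watson trees have absolutely continuous spectrum when they are nearly regular or have large Poisson degree [8,9]. Branching alone is not enough, since slightly supercritical percolation trees have none [10]. For small-world graphs, the rigorous results we know of concern the local limit and the limiting eigenvalue distribution [11,12].

We prove that the absolutely continuous spectrum of the infinite small-world lattice contains the entire band of the pure lattice, for every $q>0$ and in every dimension. The model of [2] is included as it stands. There is no small parameter, the graph may contain loops of arbitrary length, and the disorder may be purely geometrical.

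Several ingredients have earlier sources. Testing the stability of a real resolvent goes back to [13], and delocalization by resonances is the mechanism of [5]. The criterion of [5] does not apply here, and we replace it by a branching argument. That a bounded solution forbids a summable resolvent was used in [14] to exclude exponential localization. Li's Fourier decay theorem [15] was applied to real resolvents in [16], to study the averaged spectral measure of Galton–Watson trees.

The paper is arranged as follows. Section II defines the model and states the results. Section III sets up a transfer matrix formalism at energies where the resolvent is real. At such energies, Section IV shows that the law of the resolvent has a density bounded above and below, and Section V shows that the currents through the shortcuts are summable. Section VI contradicts this by a sum rule and proves the theorems.

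## II. The small-world lattice and its plane waves

### A. Description of the model

Let $J:\mathbb Z^d\to[0,\infty)$ be even, with a finite support that generates $\mathbb Z^d$. The pure Laplacian and its dispersion relation are
$$W^{\mathcal R}u(x)=\sum_yJ(y)[u(x)-u(x+y)],\qquad \omega(k)=\sum_yJ(y)[1-\cos (k\cdot y)].$$
Its spectrum is the *band* $\mathcal B=[0,\max\omega]$, and is purely absolutely continuous.

On a cubic torus with $N$ sites, join each pair of sites by a shortcut, independently with probability $q/N$. A shortcut $\{x,y\}$ of resistance $r$ adds $|u(x)-u(y)|^2/r$ to the quadratic form of the Laplacian. **Throughout, the resistances are i.i.d. in an interval $[r_-,r_+]\subset(0,\infty)$, and they may be constant.** The model of [2] has $d=1$, $J(x)=1/2K$ for $1\le|x|\le K$, and $r=2K$. Its exclusion of shortcuts between ring neighbors does not affect the limit below.

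As $N\to\infty$, the numbers of shortcuts at finitely many given sites become independent Poisson variables, and their far ends separate. Seen from a uniform site, the graph thus converges locally to the following rooted graph $\mathcal S$. Start with a copy of $\mathbb Z^d$, the *root sheet*, with origin $o$. From each site leave Poisson($q$) many shortcuts, independently. Each shortcut leads to the root of an independent copy of $\mathcal S$.

Number the shortcuts leaving a sheet $1,2,\dots$, following a fixed enumeration of $\mathbb Z^d$. Every shortcut then has a label $v$, a finite word whose length $|v|$ is its generation. It joins a site $p_v$ to the root $o_v$ of a *branch* $\mathcal S_v$. The branches of one generation are independent copies of $\mathcal S$, independent of the rest of the graph. The letter $e$ denotes a first-generation shortcut, and $x_e=p_e\in\mathbb Z^d$.

### B. Spectral quantities

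The Laplacian $W^{\mathcal S}$ is essentially self-adjoint on finitely supported functions, as on every locally finite weighted graph with counting measure [17]. Let $\mu$ be its spectral measure at $o$. For $\operatorname{Im}z>0$ put
$$G=(W^{\mathcal S}-z)^{-1},\qquad g=G(o,o),\qquad G^{\mathcal R}=(W^{\mathcal R}-z)^{-1}.$$
The absolutely continuous part $\mu_{ac}$ has density $\pi^{-1}\operatorname{Im}g(\lambda+i0)$. This quantity refers to a single sample and is not averaged over the disorder.

On the finite lattice, $(w_j)$ is any real orthonormal eigenbasis, with eigenvalues $\lambda_j$. The inverse participation ratio of $w_j$ is $\sum_xw_j(x)^4$.

### C. Plane waves and heuristic argument

For a site $y$ of $\mathcal S$, let $X(y)\in\mathbb Z^d$ be the total displacement along a path from $o$ to $y$, shortcuts counting for zero. This is well defined because every loop lies in a single sheet. The function $\exp(ik\cdot X)$ takes equal values at the two ends of each shortcut. Hence, in every sample,
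$$W^{\mathcal S}\exp(ik\cdot X)=\omega(k)\exp(ik\cdot X).\tag{1}$$
Pairing (1) with the resolvent suggests that the latter cannot be summable at energies in $\mathcal B$, which should produce resonances between distant sites.

This is only a heuristic. On a graph of exponential growth, a bounded solution need not even correspond to a point of the spectrum, as the constant function on a regular tree shows. Moreover, resonance estimates need regularity that discrete disorder does not supply directly.

### D. Results

**Theorem 1.** *For every $d\ge1$, every $q>0$, and all couplings and resistance laws as in Section II.A, almost surely*
$$\operatorname{Im}g(\lambda+i0)>0\quad\text{for almost every }\lambda\in\mathcal B .$$
*In particular, the absolutely continuous spectrum of $W^{\mathcal S}$ contains $\mathcal B$.*

**Theorem 2.** *If in addition the law of the resistances has a density, then almost surely $W^{\mathcal S}$ has neither eigenvalues nor a singular continuous part in $\mathcal B$.*

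**Corollary 3.** *(i) In the setting of Theorem 1, for every nonempty open interval $I\subset\mathcal B$ and every $\delta>0$,*
$$\liminf_{N\to\infty}\mathbb E\,\frac1N\sum_{\lambda_j\in I}\sum_xw_j(x)^2\,\mathbf 1\{w_j(x)^2<\delta\}\ \ge\ \mathbb E\,\mu_{ac}(I)>0 .$$
*(ii) In the setting of Theorem 2, $\ \mathbb E\,N^{-1}\sum_{\lambda_j\in\mathcal B}\sum_xw_j(x)^4\to0$.*

## III. Transfer matrix framework

### A. Currents

Let $\psi=G(o,\cdot)$, and let $g_v$ be the analogue of $g$ for $\mathcal S_v$. Define the current $A_v=[\psi(p_v)-\psi(o_v)]/r_v$. On $\mathcal S_v$, the function $\psi$ solves the resolvent equation of that branch with source $A_v\delta_{o_v}$. Therefore
$$\psi(o_v)=A_vg_v,\qquad\psi(p_v)=A_v(r_v+g_v),\tag{2}$$
and $A_v$ is the product of the first-generation currents of the successive branches leading to $v$. On the root sheet,
$$(W^{\mathcal R}-z)\psi=\delta_o-\sum_eA_e\delta_{x_e}.\tag{3}$$
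Since $\operatorname{Im}g=\operatorname{Im}z\,\|\psi\|^2$, we also have
$$\operatorname{Im}g\ge|A_v|^2\operatorname{Im}g_v.\tag{4}$$

Let $V$ be a finite set of labels of one generation. Let $G'$ be the resolvent after removal of these shortcuts and their branches. Then
$$(r_v+g_v)A_v+\sum_{v'\in V}G'(p_v,p_{v'})A_{v'}=G'(p_v,o),\qquad g=G'(o,o)-\sum_{v\in V}G'(o,p_v)A_v.\tag{5}$$
The matrix of this linear system has positive definite imaginary part, so it is invertible. Removing the shortcuts at $o$ gives in particular
$$\frac1g=Y+\sum_{e:\,x_e=0}\frac1{r_e+g_e},\tag{6}$$
where $Y=1/G'(o,o)$ is independent of the sum.

### B. Regular energies

We use two classical facts [18]. A polynomial in Stieltjes transforms of finite complex measures has finite boundary values almost everywhere, and these are almost everywhere nonzero unless the function vanishes identically. If $F$ is the transform of a measure of total variation at most one, then $\int_{\mathcal B}|F(\lambda+i0)|^{1/2}d\lambda\le C$.

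Write $\langle y\rangle=(1+|y|^2)^{1/2}$. Call $\lambda\in\mathcal B$ *regular* if the following conditions hold.

- **(R1)** Almost surely, all resolvent entries of $\mathcal S$, of its branches, and of these graphs with finitely many branches removed have finite nonzero limits at $\lambda+i0$. So do the determinants of the systems (5).
- **(R2)** At $\lambda+i0$, $\ \sum_{x\in\mathbb Z^d}\langle x\rangle^{-d-1}\big(\mathbb E|\psi(x)|^{1/2}+|G^{\mathcal R}(o,x)|^{1/2}\big)<\infty$.
- **(R3)** The pure density of states is continuous and positive near $\lambda$.
- **(R4)** There is $k$ with $\omega(k)=\lambda$ and $|\sin(k\cdot x)|\ge c|x|^{-d-1}$ for all $x\in\mathbb Z^d\setminus\{0\}$, for some $c>0$.

Almost every $\lambda\in\mathcal B$ is regular. Conditions (R1) and (R2) follow from the two facts and Fubini's theorem. No entry vanishes identically, because the $(x,y)$ entry of the $n$th power of a Laplacian is nonzero for $n=\operatorname{dist}(x,y)$. Condition (R3) follows from Sard's theorem. Finally, the vectors $k$ violating the inequality in (R4) for every $c$ form a null set. By the coarea formula, this set has zero surface measure in almost every level set of $\omega$.

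From now on, all quantities are evaluated at $\lambda+i0$ with $\lambda$ regular, unless stated otherwise. Equations (2)–(6) remain valid, and $A_v\ne0$.

If $\operatorname{Im}g>0$ has positive probability, then almost surely some $e$ has $\operatorname{Im}g_e>0$, and (4) gives $\operatorname{Im}g>0$ almost surely. Otherwise $g$ is almost surely real, and we call $\lambda$ *insulating*. By Fubini's theorem, Theorem 1 says that the insulating energies form a null set.

### C. Transfer matrices at an insulating energy

Let $\lambda$ be insulating and let $\nu$ be the law of $g$. Constants $c,C$ may depend on $\lambda$ and on the model. By translation invariance, $G(x,x)$ is real on the root sheet. Since $\operatorname{Im}G$ is a positive matrix, $G(o,x)$ is real too.

Take $V=\{e\}$ in (5), and put $\alpha=G'(o,o)$, $\beta=G'(o,x_e)$ and $\gamma=G'(x_e,x_e)+r_e$. By Mecke's formula [19], after summation over $e$ the graph without $e$ has the law of $\mathcal S$ and is independent of $(r_e,\mathcal S_e)$. So these three numbers are real. Equation (5) becomes
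$$M_e\binom{g_e}{1}=\frac1{A_e}\binom g1,\qquad M_e=\frac1\beta\begin{pmatrix}\alpha&\alpha\gamma-\beta^2\\1&\gamma\end{pmatrix}\in SL_2(\mathbb R).$$
The matrix $M_e$ does not depend on $\mathcal S_e$.

Let $\Lambda(dx,dM)$ be the mean measure of the points $(x_e,M_e)$. It gives mass $q$ to each $x$. Its part $\Lambda_0$ at $x=0$ is $q$ times the law of
$$T_tT'_r,\qquad T_t=\begin{pmatrix}1&0\\t&1\end{pmatrix},\quad T'_r=\begin{pmatrix}1&r\\0&1\end{pmatrix},\tag{7}$$
where $1/t$ has law $\nu$ and is independent of $r$. In convolutions we keep only the matrix coordinate of these measures.

Matrices act on the projective line $\mathbb R\cup\{\infty\}$. Write $|F|=\int_Fdy/(\pi\langle y\rangle^2)$ for its rotation-invariant probability measure, and set
$$D(M,y)=\frac{\langle y\rangle}{\|M(y,1)^{\top}\|}.$$
Then $D(M,y)^2$ is the Jacobian of $M$ for this measure, and $D(MM',y)=D(M,M'y)D(M',y)$.

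If $(x_1,M_1),\dots,(x_n,M_n)$ are the successive steps leading to $v$, then
$$g=M_1\cdots M_n\,g_v,\qquad D_v:=D(M_1\cdots M_n,g_v)=\frac{|A_v|\langle g_v\rangle}{\langle g\rangle}.$$
Iterating Mecke's formula gives, for $f\ge0$,
$$\mathbb E\sum_{|v|=n}f(x_1,M_1,\dots,x_n,M_n,g_v)=\int f\,d\Lambda^{\otimes n}d\nu.\tag{8}$$

## IV. Distribution of the resolvent

### A. Support

The first lemma is a value distribution argument in the spirit of [20].

**Lemma 4.** *For almost every insulating $\lambda$, the support of $\nu$ is the whole line.*

*Proof.* Fix a compact interval $I$ with distinct rational ends. Let $\mathcal N$ be the set of insulating energies with $\nu(I)=0$. Let $h_F(z)$ denote the harmonic measure of $F\subset\mathbb R$ seen from $z$. The harmonic function $h_I(g(z))$ takes values in $[0,1]$. Almost surely, it has boundary value zero almost everywhere on $\mathcal N$. Thus almost surely $h_I(g(z))\le h_{\mathbb R\setminus\mathcal N}(z)$.

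With positive probability, no shortcut leaves the box $B_R=\{|x|_\infty\le R\}$. On this event $g(z)-G^{\mathcal R}(o,o;z)$ is uniformly small for large $R$. To see this, take a finitely supported $u$ with $\|(W^{\mathcal R}-z)u-\delta_o\|\le\eta$. For large $R$, both resolvent entries are within $\eta/\operatorname{Im}z$ of $u(o)$.

It follows that $h_I(G^{\mathcal R}(o,o;z))\le h_{\mathbb R\setminus\mathcal N}(z)$. At almost every point of $\mathcal N$ the right side tends to zero, while the left side has a positive limit by (R3). Hence $\mathcal N$ is null. ∎

**Until the end of Section VI.A, we fix an insulating energy at which $\nu$ has full support.** We shall reach a contradiction.

### B. Absolute continuity and lower bound

We use the following consequence of Li's theorem [15, Theorem 1.5]. Let $\Pi$ be a compactly supported probability measure on $SL_2(\mathbb R)$ whose support generates a Zariski dense subgroup. Let $\nu_*=\Pi*\nu_*$ be a probability measure on the projective line. If $\chi,\varphi$ are smooth real functions and $|\varphi'|\ge c$ on $\operatorname{supp}\chi$, then
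$$\int\chi\exp(i\xi\varphi)\,d\nu_*=O(|\xi|^{-\epsilon})$$
for some $\epsilon>0$. The bound is uniform over such $\varphi$ in bounded subsets of $C^2$.

To apply it, we extract from $\nu$ a measure generated by bounded matrices, using a change of measure along a ray as in [21].

**Lemma 5.** *The law $\nu$ has a density $\rho$ with respect to $|\cdot|$, and $\rho\ge c>0$.*

*Proof.* Call a step good if $|x|\le n_0$ and $\|M\|\le n_0$. Choose $n_0$ so large that the good steps have $\Lambda$-mass $m>1$ and include all matrices (7) with $|t|\le1$. Let $\Pi$ be the normalized law of their matrices. Since $t$ has full support, the group generated by $\operatorname{supp}\Pi$ contains every $T_t$ and some $T'_r$. It is therefore Zariski dense.

Let $N_n$ count the labels of generation $n$ all of whose steps are good. Separating pairs with equal and with different first steps gives
$$\mathbb EN_{n+1}^2\le m\,\mathbb EN_n^2+Cm^{2n}.$$
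Hence $\mathbb EN_n^2\le Cm^{2n}$. By (8) and the Cauchy–Schwarz inequality,
$$(\Pi^{*n}*\nu)(F)=m^{-n}\,\mathbb E[N_n\mathbf 1\{g\in F\}]\le C\nu(F)^{1/2}.$$
A limit point $\nu_*$ of the Cesàro means is $\Pi$-stationary. It obeys the same bound on open sets, so $\nu_*\ll\nu$.

By Zariski density, $\nu_*$ is not a point mass. We can thus choose a real $y_0\in\operatorname{supp}\nu_*$ and $r_0$ in the support of the resistance law with $y_0+r_0\ne0$. Take a smooth bump $\chi\ge0$ near $y_0$, and restrict $r$ to a small neighborhood of $r_0$. Let $\sigma$ be the image under $(r,y)\mapsto1/(r+y)$ of the product of this restricted law and $\chi\nu_*$.

By Li's theorem, $\hat\sigma$ decays polynomially. Some convolution power $\sigma^{*n}\neq0$ is therefore absolutely continuous. If $\tau$ is the law of $1/(r_e+g_e)$, then $\sigma^{*n}\ll\tau^{*n}$, so $\tau^{*n}$ is not singular. The sum in (6) has exactly $n$ terms with positive probability. Thus $\nu$ has a nonzero absolutely continuous part $\nu_{ac}$, which is its restriction to some Borel set $F_{ac}$.

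Almost surely some $g_e$ lies in $F_{ac}$. For $|F|=0$, equation (8) then gives $\nu(F)\le\int\nu_{ac}(M^{-1}F)\,d\Lambda=0$. So $\nu$ has a density.

Now $\tau$ has a density $f$ with positive mass on every interval. The convolution square of $\min(f,1)$ is continuous and nonzero, so its convolution cube is continuous and everywhere positive. By (6), the density of $1/g$ is bounded below on compact sets. Hence $\rho$ is bounded below outside any neighborhood of $0$.

In particular $\rho\ge c$ near $[-r_+,-r_-]$, which gives $f(t)\ge c/t^2$ for large $|t|$. The event that the sum in (6) has one term gives the same tail bound for the density of $1/g$. This is the bound $\rho\ge c$ near $0$. ∎

### C. Sampling of lattice waves by the shortcuts

For the upper bound on $\rho$, we show that $\psi$ usually reaches at least two shortcuts. Put $H=W^{\mathcal R}-\lambda$, $S=\{x_e\}$ and $\hat\psi=\psi/\langle g\rangle$. Let $\|\cdot\|_U$ be the norm of $\ell^2(U)$.

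Let $\Omega_R$ be the event that at most $R^{d+1}$ shortcuts leave $B_R$ and that
$$\|u\|\le C_0\big(\|u\|_S+R^{1/2}\|Hu\|\big)\quad\text{for all $u$ supported in }B_R.\tag{9}$$
It depends only on the positions $x_e$. Inequality (9) is a random sampling estimate of the kind proved in [22].

**Lemma 6.** *For a suitable $C_0$, $\ \mathbb P(\Omega_R^c)\le C\exp(-c\sqrt R)$. For each $m$ and all large $R$, the following holds on $\Omega_R$. If $U\subset B_{R/2}$ and $U^+$ is its $R/100$-neighborhood, then*
$$\|\hat\psi\|_U\le CR\Big(\mathbf 1\{o\in U^+\}+\sum_{x_e\in U^+}D_e\Big)+R^{-m}\|\hat\psi\|_{U^+}.\tag{10}$$

*Proof.* Let $P$ be the spectral projection of $H$ on $[-R^{-1/2},R^{-1/2}]$. By (R3), $b:=\|P\delta_x\|^2\le CR^{-1/2}$. With $p=1-\exp(-q)$, consider the matrices
$$(\mathbf 1_S(x)-p)\,|P\delta_x\rangle\langle P\delta_x|,\qquad x\in B_R.$$
They are independent and centered, and act on a space of dimension $n\le CR^d$. Their norms, and the norm of the sum of their variances, are at most $b$. By the matrix Bernstein inequality [23], their sum has norm above $t$ with probability at most $2n\exp[-t^2/(2b+2bt/3)]$.

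Take $t=p/2$. Outside that event,
$$\sqrt p\,\|Pu\|_{B_R}\le\|Pu\|_S+\sqrt{p/2}\,\|u\|.$$
Together with $\|u-Pu\|\le R^{1/2}\|Hu\|$, this proves (9). A Poisson tail bound controls the number of shortcuts.

Next choose cutoffs $\chi_1,\dots,\chi_{2m+3}$ with values in $[0,1]$, supported in $U^+$, with Lipschitz constants at most $C_m/R$. Require $\chi_1=1$ on $U$, and $\chi_{j+1}=1$ within the range of $J$ of $\operatorname{supp}\chi_j$. Applying (9) to $\chi_j\hat\psi$ and commuting $H$ with $\chi_j$ gives
$$\|\chi_j\hat\psi\|\le C_0\big(\|\hat\psi\|_{S\cap U^+}+R^{1/2}\|H\hat\psi\|_{U^+}\big)+C_mR^{-1/2}\|\chi_{j+1}\hat\psi\|.$$
Iterate this inequality. Then use (3) and the bound $|A_e|+|\psi(x_e)|\le C\langle g\rangle D_e$, which follows from (2). ∎

Let $\Delta_R\ge\Delta'_R$ be the two largest of the $D_e$ with $x_e\in B_R$, missing values being zero. Put
$$\Psi_R=\|\hat\psi\|_{B_R},\qquad\Omega_{R,m}=\Omega_R\cap\{\Psi_R\le R^m\},\qquad\kappa=5d+7.$$
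By (R2), $\mathbb E\Psi_R^{1/2}\le CR^{d+1}$. Therefore
$$\mathbb P(\Omega_{R,m}^c)\le C_mR^{d+1-m/2}.\tag{11}$$
Let $\mathcal E$ be the event that $|g|<r_-/2$ and that some $e$ with $x_e=0$ has $D_e\ge1/2$ and $|g_e|\ge r_-/2$. It covers the case where the current leaves at once through a shortcut at the origin.

**Lemma 7.** *For each $m$ and all large $R$, on $\Omega_{R,m}$:*

*(i) $\Psi_{R/2}\le R^\kappa(1+\Delta_R)$;*

*(ii) either $\Delta'_R\ge R^{-\kappa}$, or $\mathcal E$ occurs.*

*Proof.* Use (10) with exponent $m+4d+5$, so that its last term is at most $R^{-4d-5}$. The choice $U=B_{R/2}$ gives (i).

Suppose $\Delta'_R<R^{-\kappa}$. Let $x_*$ and $A_*$ be the position and current of a shortcut realizing $\Delta_R$. If there is none, set both to zero. For $\ell\in\{R/8,R/4\}$, let $U$ consist of the endpoints of the lattice bonds leaving $B_\ell$. For one of these two values, $U^+$ contains neither $o$ nor $x_*$. For that value, (10) gives $\|\hat\psi\|_U\le CR^{-4d-5}$.

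Let $\varphi$ satisfy $H\varphi=a\delta_o$ and $|\varphi|\le CR^{3d+3}$ on $B_R$. The sum of $\varphi H\psi-\psi H\varphi$ over $B_\ell$ involves only values on $U$. Also, every current leaving $B_R$ other than $A_*$ is at most $\langle g\rangle R^{-\kappa}$ in modulus. Hence (3) yields
$$\varphi(o)-A_*\varphi(x_*)\mathbf 1\{x_*\in B_\ell\}-ag=O(\langle g\rangle R^{-2}).\tag{12}$$

If $x_*\neq0$, condition (R4) provides a combination of $\cos(k\cdot x)$ and $\sin(k\cdot x)$ with any prescribed values at $o$ and $x_*$. Its coefficients are at most $CR^{d+1}$ times the larger of these values. Let $\varphi_1$ be the combination with values $1$ and $0$. Let $\varphi_2$ be $G^{\mathcal R}(o,\cdot)$ minus the combination agreeing with it at $o$ and $x_*$. If $x_*=0$, take $\varphi_1=\cos(k\cdot x)$ and $\varphi_2=G^{\mathcal R}(o,\cdot)-G^{\mathcal R}(o,o)\varphi_1$.

By (R2), $|G^{\mathcal R}(o,x)|\le C\langle x\rangle^{2d+2}$, so both functions are admissible in (12). We obtain
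$$|1-A_*\mathbf 1\{x_*=0\}|+|g|=O(\langle g\rangle R^{-2}).$$
Thus $g=O(R^{-2})$, $x_*=0$ and $A_*=1+O(R^{-2})$. By (2), this shortcut has $g_e=-r_e+O(R^{-2})$, and $\mathcal E$ occurs. ∎

### D. Upper bound

**Proposition 8.** *The density $\rho$ is bounded.*

*Proof.* Define
$$\Phi(s)=\sup_{|F|\le s}\nu(F),\qquad\Phi^*(s)=\sup_{|F|\le s}\mathbb P(g\in F,\ \mathcal E^c).$$
Both functions are subadditive, and $\Phi(0+)=0$ by Lemma 5. We must show that $\Phi(s)\le Cs$.

Condition on everything except $\mathcal S_e$. Then $M_e$ is fixed and $g_e$ has law $\nu$. By the Jacobian formula,
$$g\in F\ \text{ and }\ D_e\ge a\quad\text{confine $g_e$ to a set of measure at most }|F|/a^2.\tag{13}$$
Since $\mathcal E$ cannot occur when $|g|\ge r_-/2$, we have $\nu(F')\le\Phi^*(|F'|)$ for $F'\subset\{|y|\ge r_-/2\}$. So (13) gives $\mathbb P(g\in F,\mathcal E)\le q\Phi^*(4|F|)$, and therefore $\Phi\le C\Phi^*$.

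Let $|F|\le s$ and $t>0$, and consider two shortcuts $e\ne e'$ with $D_e,D_{e'}\ge R^{-\kappa}$. When $\rho(g_{e'})\le t$, apply (13) to $e'$. The opposite event has probability at most $\Phi(1/t)$ and does not involve $\mathcal S_e$, so there we apply (13) to $e$. Summing over pairs, with $\kappa'=2d+2\kappa$,
$$\mathbb P(g\in F,\ \Delta'_R\ge R^{-\kappa})\le CR^{\kappa'}\big[ts+\Phi(1/t)\Phi(s)\big].\tag{14}$$

*Step 1: a Hölder bound.* Take $t=s^{-2/3}$, $\eta=s^{1/3}+\Phi(s^{2/3})^2$ and $R=\eta^{-1/(8\kappa')}$. Choose $m$ with $m/2-d-1\ge7\kappa'$. For small $s$, Lemma 7(ii), (11) and (14) give
$$\Phi(s)\le C\eta^{7/8}\le C_1\big[s^{7/24}+\Phi(s^{2/3})^{7/4}\big],$$
where we take $C_1\geq1$. Choose $s_0$ so small that $\max(\Phi(s_0),s_0^{1/4})\le(2C_1)^{-4}$, and write this maximum as $s_0^a$, with $0<a\le1/4$. Put $s_{j+1}=s_j^{3/2}$. If $\Phi(s_j)\le s_j^a$, then
$$\Phi(s_{j+1})\le2C_1s_j^{7a/4}\le s_{j+1}^a.$$
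By induction and monotonicity, $\Phi(s)\le Cs^b$ with $b=2a/3$.

*Step 2: a linear bound.* Choose a new $m$ such that $m'=2(m-\kappa-1)$ satisfies $bm'>d+1$. Fix a large $R_1$. Let $R$ be the first of the scales $2^jR_1$, $j\geq0$, at which $\Omega_{R,m}$ occurs. It is finite almost surely, by (11). On $\mathcal E^c$, Lemma 7 leaves three cases.

- $R=R_1$ and $\Delta'_{R_1}\ge R_1^{-\kappa}$.
- $R>R_1$, the event $\Omega_{R/2}$ fails, and $\Delta_R\ge R^{-\kappa}$.
- $R>R_1$ and $\Psi_{R/2}>(R/2)^m$, so that $\Delta_R\ge R^{m-\kappa-1}$.

Use (14) in the first case and (13) in the other two, recalling that $\Omega_{R/2}$ depends only on the positions. This gives
$$\Phi(s)\le CR_1^{\kappa'}\big[ts+\Phi(1/t)\Phi(s)\big]+C\sum_{R=2^jR_1,\ j\ge1}\big[\exp(-c\sqrt R)\,\Phi(s)+R^d\Phi(sR^{-m'})\big].$$
For $\eta>0$, the number $K_\eta=\sup_{s>0}\Phi(s)/(s+\eta s^b)$ is finite by Step 1. Moreover $\Phi(sR^{-m'})\le K_\eta R^{-bm'}(s+\eta s^b)$. Choosing first $R_1$ and then $t$ large, we get $K_\eta\le C'+K_\eta/2$, with $C'$ independent of $\eta$. Letting $\eta\to0$ gives $\Phi(s)\le2C's$. ∎

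## V. Resonances

### A. Two properties of the transfer matrices

First, for every compact $\mathcal K\subset SL_2(\mathbb R)$,
$$\Lambda_0^{*6}\ge c_{\mathcal K}\times(\text{Haar measure on }\mathcal K),\qquad c_{\mathcal K}>0.\tag{15}$$
Indeed, fix the resistances. The upper right entry of $T_{t_1}T'_{r_1}T_{t_2}T'_{r_2}T_{t_3}$ is $r_1+r_2+r_1r_2t_2$. Where it is nonzero, $t_1$ and $t_3$ adjust the two diagonal entries freely. The map from $(t_1,t_2,t_3)$ is thus a diffeomorphism from this region onto the open dense set of matrices with nonzero upper right entry.

By Lemma 5, each $t_i$ has density at least $c\langle t_i\rangle^{-2}$. So the law of three steps dominates a lower semicontinuous density that is positive on an open dense set. The convolution of two such densities is lower semicontinuous and positive everywhere. By Fatou's lemma, this remains true after averaging over the resistances, which proves (15).

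Let $\mathfrak h$ be Haar measure restricted to $\|B\|\le4$. On its support $1/4\le D\le4$. By rotation invariance, its image under $B\mapsto By$ is a positive multiple of $|\cdot|$, independent of $y$. The same holds after restriction to $D(B,y)\ge2$.

Second, the singular value decomposition gives $D(M,y)^{-2}=\|M\|^2\sin^2\vartheta+\|M\|^{-2}\cos^2\vartheta$, where $\vartheta$ is the angle between $y$ and the most contracted direction. Hence
$$|\{y:D(M,y)\ge a\}|\le\frac C{a\|M\|},\qquad|\{y:D(M,y)\ge\tfrac12\}|\ge\frac c{\|M\|}.\tag{16}$$

### B. Number of resonant shortcuts

**Proposition 9.** *There is $C$ such that, for all $n\ge1$ and $a>0$,*
$$\mathbb E\,\#\{v:|v|=n,\ D_v\ge a\}\le C/a.$$

*Proof.* By (8), (16) and Proposition 8, it suffices to bound $Z_n=\int\|M\|^{-1}d\Lambda^{*n}$ uniformly in $n$.

*Step 1: the rescaled imaginary part.* Take $\epsilon_j\downarrow0$, and put $\Gamma_j=\operatorname{Im}g(\lambda+i\epsilon_j)/\langle g\rangle^2$. Let $m_j>0$ be a median of $\Gamma_j$. Pass to a subsequence along which, for every $t\in2^{\mathbb Z}$, the indicator of $\{\Gamma_j\le tm_j\}$ has a weak-$*$ limit $u_t(\mathcal S)$ in $L^\infty(\mathbb P)$. Then $0\le u_t\le1$, the function $u_t$ increases with $t$, and
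$$\mathbb Eu_{1/2}\le\tfrac12\le\mathbb Eu_1.$$

By (4), $\Gamma_j(\mathcal S)\ge(D_v^2+o(1))\Gamma_j(\mathcal S_v)$ almost surely. Weak-$*$ limits commute with products of bounded functions of independent variables. Hence, for a finite set $V$ of labels of one generation,
$$u_t(\mathcal S)\le\prod_{v\in V:\ sD_v^2>t}u_s(\mathcal S_v).\tag{17}$$
Put $u_\infty=\lim_{s\to\infty}u_s$. Since $D_e>0$, inequality (17) gives $1/2\le\mathbb Eu_1\le(\mathbb Eu_\infty)^n$ for every $n$. Thus $u_\infty=1$.

Let $\bar u_t(y)=\mathbb E[u_t\mid g=y]$. Condition on the graph outside the branches $\mathcal S_v$, $v\in V$, including the $r_v$, and on the values $g_v$. By (5), this determines $g$ and the $D_v$, while the branches remain independent. So (17) implies
$$\bar u_{2s}(y)\le\mathbb E\Big[\prod_{v\in V:\ D_v\ge2}\bar u_s(g_v)\ \Big|\ g=y\Big].\tag{18}$$

*Step 2: a branching process of resonances.* By (15), $\Lambda^{*(n+12)}\ge c\,\mathfrak h*\Lambda^{*n}*\mathfrak h$. Require $D\ge2$ for each outer factor and $D\ge1/2$ for the middle one. Using (8), (16) and $\rho\le C$, we find
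$$\mathbb E\,\#\{|v|=n+12:\ D_v\ge2,\ g\in F,\ g_v\in F'\}\ge c_1Z_n\,\nu(F)\nu(F'),\tag{19}$$
with $c_1$ independent of $n$. The same computation applies to any Borel set of pairs $(g,g_v)$.

Suppose $c_1Z_n\ge12$. Let finite sets $V$ increase to the whole generation. The measure on the left of (19), restricted to $v\in V$, dominates $k_V(y,y')\,\nu(dy)\nu(dy')$, where $k_V\uparrow12$ almost everywhere.

The set $\{\bar u_{1/2}\le3/4\}$ has $\nu$-measure at least $1/3$. For $V$ large, it therefore has a subset $F_0$ with $\nu(F_0)\ge1/4$ on which $\int(12-k_V(y,y'))\,\nu(dy')\le1$. Consequently
$$\xi=\#\{v\in V:D_v\ge2,\ g_v\in F_0\}$$
satisfies $\mathbb E[\xi\mid g=y]\ge2$ for almost every $y\in F_0$.

Set $\eta=(\#V)^{-2}\le1/4$. If $\bar u_s\le1-\eta$ on $F_0$, then (18) gives, on $F_0$,
$$\bar u_{2s}(y)\le\mathbb E[(1-\eta)^\xi\mid g=y]\le1-2\eta+(\#V)^2\eta^2=1-\eta.$$
This bound holds for $s=1/2$, hence for all larger $s\in2^{\mathbb Z}$. It contradicts $u_\infty=1$. Therefore $Z_n<12/c_1$. ∎

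### C. Summability of the currents

Let $\theta:\mathbb Z^d\to[0,1]$ satisfy $\theta(0)=1$ and $\theta\not\equiv1$. Put $\theta_v=\prod_i\theta(x_i)$, the product running over the steps leading to $v$.

**Proposition 10.** *Summing over all generations, $\ \mathbb E\sum_v\theta_vD_v<\infty$.*

*Proof.* For a measure $\Xi$ on $SL_2(\mathbb R)$, define
$$I_L(\Xi)=\iint D(M,y)\,\mathbf 1\{|\log D(M,y)|\le L\}\,\Xi(dM)\,\nu(dy).$$
Splitting the values of $D$ into dyadic intervals, Proposition 9 gives $I_L(\Lambda^{*n})\le C(L+1)$.

Write $\Lambda=\Lambda_\theta+\Lambda'$, where $\Lambda_\theta=\theta(x)\Lambda$. Then $\Lambda_0\le\Lambda_\theta$ and $\Lambda'\ne0$. By (15), $Q=\Lambda_0^{*6}*\Lambda'$ dominates $c\,\mathfrak h$. Put $\Xi_l=\sum_{n=1}^l\Lambda_\theta^{*n}$, and expand $(\Xi_l*Q)^{*j}$, bounding $\Lambda_0$ by $\Lambda_\theta$. Different terms give different words in $\Lambda_\theta$ and $\Lambda'$, because the letters $\Lambda'$ mark the ends of the blocks. Thus
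$$(\Xi_l*Q)^{*j}\le\sum_{n=1}^{j(l+7)}\Lambda^{*n}.$$

Each factor $\mathfrak h$ changes $\log D$ by less than $2$. It also sends any direction to a multiple of $|\cdot|$, which dominates a multiple of $\nu$ by Proposition 8. Hence, with $c_2>0$ independent of $j$, $l$ and $L$,
$$[c_2I_L(\Xi_l)]^j\le I_{j(L+2)}\big((\Xi_l*Q)^{*j}\big)\le Cj^2(l+7)(L+3).$$
Letting $j\to\infty$ gives $I_L(\Xi_l)\le1/c_2$. Now let $L,l\to\infty$ and use (8). ∎

## VI. Extended states

### A. The sum rule and the proof of Theorem 1

Let $k$ be the wave vector of (R4). The next lemma is the form in which (1) enters the proof.

**Lemma 11.** *Almost surely, $\ \sum_eA_e\cos(k\cdot x_e)=1$.*

*Proof.* Apply Proposition 10 with $\theta=1/2$ at one nonzero site and $\theta=1$ elsewhere. It gives $\sum_eD_e<\infty$, and so $\sum_e|A_e|<\infty$, almost surely.

Let $\chi$ be a Lipschitz function with $\chi(0)=1$, supported in $\{|x|_\infty\le1/2\}$. Pair (3) with $\chi(x/R)\cos(k\cdot x)$. Since $H\cos(k\cdot x)=0$, for large $R$ we get
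$$\Big|1-\sum_eA_e\,\chi(x_e/R)\cos(k\cdot x_e)\Big|\le\frac CR\sum_{x\in B_R}|\psi(x)|.\tag{20}$$

Put $\ell=R^{1/(2d+2)}$. With probability tending to one, all translates of $\Omega_\ell$ centered in $B_R$ occur, and $\Psi_{2R}\le R^{2d+3}$. Apply the translate of (10) at scale $\ell$ to each set $U=\{x\}$, $x\in B_R$, and sum:
$$\sum_{x\in B_R}|\hat\psi(x)|\le C\ell^{d+1}\Big(1+\sum_eD_e\Big)+CR^{3d+3}\ell^{-m}.$$
For $m$ large, this is $O(R^{1/2})$ with an almost surely finite constant. The right side of (20) thus tends to zero in probability. Dominated convergence on the left side proves the lemma. ∎

Now take $\theta(x)=|\cos(k\cdot x)|$. By (R4), it satisfies the assumptions of Proposition 10. Lemma 11 holds simultaneously in all branches, and currents multiply along paths. By induction,
$$1\le\sum_{|v|=n}\theta_v|A_v|\le\langle g\rangle\sum_{|v|=n}\theta_vD_v\qquad\text{for every }n.$$
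Summing over $n$ contradicts Proposition 10.

So $\nu$ has full support at no insulating energy. By Lemma 4, the insulating energies form a null set. This proves Theorem 1. ∎

### B. Resistances with a density

We prove Theorem 2 by the spectral averaging method of [24]. Fix a label $v$ and condition on everything except $t=1/r_v$. With $\zeta=\delta_{p_v}-\delta_{o_v}$, the Laplacian has the form $W_t=W_0+t|\zeta\rangle\langle\zeta|$.

Let $\mu_t$ be the spectral measure of $\zeta$ and $F_t$ its Stieltjes transform. Then $F_t=F_0/(1+tF_0)$, and $\int_{\mathbb R}\mu_t\,dt$ is Lebesgue measure [24]. Here $F_0=G'(p_v,p_v)+g_v$. By Theorem 1 applied to $\mathcal S_v$, the function $F_0$ has a finite nonreal boundary value on $\mathcal B\setminus\mathcal N$, where $\mathcal N$ is a null set independent of $t$.

On $\mathcal B\setminus\mathcal N$ the function $F_t$ has a finite boundary value. The singular part of $\mu_t$ in $\mathcal B$ is thus carried by $\mathcal N$. But $\mu_t(\mathcal N)=0$ for almost every $t$, and $t$ has a density.

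Almost surely, then, every such $\zeta$ is orthogonal to the singular spectral subspace $\mathcal H_s$ of $W^{\mathcal S}$ associated with $\mathcal B$. Each function in $\mathcal H_s$ takes equal values at the two ends of every shortcut. On the invariant subspace $\mathcal H_s$, the operator $W^{\mathcal S}$ is bounded and coincides with the direct sum of the pure Laplacians of the sheets. A vector of $\mathcal H_s$ has the same moments, hence the same spectral measure, for both operators. The direct sum has purely absolutely continuous spectrum, so $\mathcal H_s=\{0\}$. ∎

### C. Eigenvectors of finite lattices

To prove Corollary 3, root the finite lattice at a uniform site $o$, and let $\mu_N=\sum_jw_j(o)^2\delta_{\lambda_j}$. Couple the rooted graphs so that they converge almost surely to $\mathcal S$. Essential self-adjointness gives strong resolvent convergence, so $\mu_N\to\mu$ weakly.

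The terms with $w_j(o)^2\ge\delta$ form a measure with at most $1/\delta$ atoms, whose limit points are atomic. Every limit point of the remaining part therefore dominates $\mu_{ac}$. Since $I$ is open, the portmanteau theorem and Fatou's lemma give the inequality in (i). Its right side is positive by Theorem 1.

The quantity in (ii) is at most $\mathbb E\max_{\lambda\in\mathcal B}\mu_N(\{\lambda\})$. By Theorem 2, $\mu$ has no atom in the compact set $\mathcal B$. This maximum thus tends to zero almost surely, and bounded convergence concludes the proof. ∎

## VII. Summary and Conclusion

Random shortcuts, at any density and in any dimension, leave absolutely continuous spectrum throughout the band of the underlying lattice. The reason is the exact dispersion relation (1), which holds in every sample of the infinite graph.

For the $K=3$ ring of [2], the band is approximately $[0,1.439]$. It contains the pseudo-gaps reported there, of widths about $0.045$ for $q=1$ and $0.4$ for $q=5$. Although the states in this range are attributed to rare regions, absolutely continuous spectrum extends down to zero. Any interval of pure point spectrum must lie above the band, in agreement with the numerical mobility edges $2.1$ and $3.3$ of [2].

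Two questions are not settled here. For equal resistances, we have not excluded singular spectrum coexisting with the absolutely continuous spectrum in $\mathcal B$. The argument also gives no information above the band, where there are no real wave vectors.
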